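# How Large Must the Private Cache Be? The Many-User Threshold for Linear Cyclic Wrap-Around Multi-Access Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a ring of $K$ users in which every user reads $L\ge2$ consecutive access caches of size $M_a$ and owns a private cache of size $M_p$. A user can thus read a fraction $\mu=(LM_a+M_p)/N$ of a library of $N$ files, where $0<\mu<1$. If all this memory were private, the Maddah-Ali–Niesen rate would tend to $(1-\mu)/\mu$ as $K$ grows. We ask how much of the memory can be shared without losing this rate. For linear schemes, with $L$, $M_a/N$ and $M_p/N$ fixed and $N\ge K\to\infty$, we prove that the rate is attainable if and only if

$$\frac{M_a}{N}\le\min_{1\le i\le L}\frac{\mu^{L+1-i}}{i}.$$

The converse allows coding across files. For $\mu\le1/2$ the condition reads $M_a/N\le\mu^L$, and in this range uncoded placement with linear delivery attains the boundary exactly when $\mu\le1/4$.

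## I. Introduction

In the coded caching scheme of Maddah-Ali and Niesen [1], called the MAN scheme, every user has a dedicated cache and one transmission serves many users. The scheme is optimal under uncoded placement when $N\ge K$ [2], [3]. Hachem, Karamchandani and Diggavi [4] introduced the cyclic multi-access network, in which each user instead reads $L$ consecutive caches of a ring. Schemes for this network were given in [5]–[7], coded placements in [8], [9], and lower bounds in [10]. Recently, Wan, Wei, Cheng and Caire [11] found the optimal delivery for the standard $L$-separated placement and proved their scheme to be within a factor of two of optimal under uncoded placement.

Networks with both shared and private caches were studied in [12], [13]. The closest work is that of Singh, Mahesh and Rajan [14], who added private caches to the ring and called the result the Cyclic Wrap-Around Multi-Access plus Private (CW-MAP) network. They gave a cut-set bound and a scheme, and showed that the two meet when each user misses at most a fraction $1/K$ of the library. A point of this kind without private caches appears in [5].

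A private cache is the expensive part of this network, since it serves one user while an access cache serves $L$. This suggests a question that we have not seen asked: *how large must the private cache be for the ring to perform as well as a network in which all the memory that a user reads is private?* When the two rates agree in the limit of many users, we say that *sharing is free*. The tight points just mentioned have $\mu\to1$ as $K$ grows, so they do not answer the question for any fixed $\mu<1$.

### A. Our Contributions

- We prove a lower bound for all linear schemes (Theorem 1). Its source is that, in a scheme close to the MAN rate, $j$ neighboring users cannot have much more than a fraction $\mu^j$ of the library in common.
- We construct a scheme in which each user caches in its own basis (Theorem 2). The bases are chosen so that neighbors overlap as much as the lower bound permits.
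- The two results determine, for every $L\ge2$ and $0<\mu<1$, exactly when sharing is free for linear schemes as $N\ge K\to\infty$ (Theorem 3). For instance, a private cache of $N/8$ files makes sharing free for every $M_a$ when $L=2$, and no smaller one does.
- For $\mu\le1/2$ and linear delivery, we show that the boundary needs coded placement exactly when $\mu>1/4$ (Theorem 4).

*Organization of the paper:* Section II describes the model and Section III states the results. Section IV gives the schemes and Section V the converse proofs. Section VI compares rates, and Section VII concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $[a,b]=\{a,\dots,b\}$ and $x^+=\max(x,0)$.

## II. System Model and Preliminaries

### A. System Model

A server holds files $W_1,\dots,W_N$, each of $B$ symbols from a finite field $\mathbb F$. There are $K\ge L\ge2$ users and $K$ access caches. User $k$ reads access caches $k,\dots,k+L-1$ (modulo $K$) and its own private cache.

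1. *Placement phase:* Before the demands are known, the server stores at most $M_aB$ symbols in each access cache and at most $M_pB$ symbols in each private cache.
2. *Delivery phase:* For a demand vector $\mathbf d\in[N]^K$, the server broadcasts a message from which each user $k$ recovers $W_{d_k}$ with the help of its caches. The rate $R$ is the largest message length divided by $B$.

A scheme is *linear* if all cached and transmitted symbols are linear functions of the library. Any finite field, any $B$, and coding across files are allowed.

**Definition 1.** A triplet $(M_a,M_p,R)$ is *achievable* if it is a limit of triplets of linear schemes. The least achievable rate is $R^{\rm lin}$. The least rate when the placement is also required to be uncoded is $R^{\rm unc}$.

Throughout,

$$m_a=\frac{M_a}N,\qquad m_p=\frac{M_p}N,\qquad \mu=Lm_a+m_p\in(0,1),\qquad \varphi_L(\mu)=\min_{i\in[L]}\frac{\mu^{L+1-i}}{i}.$$

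Comparing consecutive terms shows that the minimum is attained at $i=\min\{L,\lfloor 1/(1-\mu)\rfloor\}$. In particular, $\varphi_L(\mu)=\mu^L$ for $\mu\le1/2$.

### B. MAN Scheme

With dedicated caches of size $\mu N$ and integer $t=K\mu$, the MAN scheme is linear and has rate $(K-t)/(t+1)$. Other cache sizes are handled by memory sharing. The rate never exceeds $1/\mu$, and it tends to $(1-\mu)/\mu$ as $K\to\infty$.

## III. Main Results

### A. Lower Bound on the Optimal Rate

**Theorem 1.** Consider a linear scheme of rate $R$, and put

$$\nu=\frac1{1+R},\qquad \Delta=\mu-\nu+\frac1N+\frac3{\sqrt{\lfloor K/L\rfloor}}.$$

Then $\Delta\ge0$, and for every $i\in[L]$,

$$i\,m_a\le\nu^{L+1-i}+L^2\left(\Delta+\sqrt{\Delta/\nu}\right).\tag{1}$$

The proof is in Section V-A.

### B. Achievable Rate

**Theorem 2.** Suppose that $m_a\le\varphi_L(\mu)$. The rate $(1-\mu)/\mu$ is achievable with private caches of size $M_p$ and access caches of size $\left(1+\frac{L-1}K\right)M_a$. With access caches of size $M_a$ and $K\ge2L$,

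$$R^{\rm lin}\le\frac{1-\mu}\mu+\frac{4L^2}{K\mu}.\tag{2}$$

The proof is in Sections IV-B and IV-C.

### C. Optimality Results

In the following statements, $L,m_a,m_p$ are fixed and limits are taken as $K\to\infty$ with $N\ge K$.

**Theorem 3.** If $m_a\le\varphi_L(\mu)$, then $R^{\rm lin}\to(1-\mu)/\mu$. If $m_a>\varphi_L(\mu)$, then $\liminf R^{\rm lin}>(1-\mu)/\mu$. Hence the smallest private cache for which sharing is free, among linear schemes with total accessible memory $\mu N$, is

$$M_p=N\big(\mu-L\varphi_L(\mu)\big).$$

*Proof.* For each $K$, apply Theorem 1 to a linear scheme whose parameters are within $1/K$ of $(m_a,m_p,R^{\rm lin})$. The inequality $\Delta\ge0$ gives $\liminf R^{\rm lin}\ge(1-\mu)/\mu$. Together with (2), this proves the first claim. If $R^{\rm lin}\to(1-\mu)/\mu$ along a subsequence, then $\nu\to\mu$ and $\Delta\to0$ along it, and (1) gives $m_a\le\varphi_L(\mu)$. ∎

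**Corollary 1.** For linear schemes and fixed $m_p<1$, sharing is free for every $m_a$ with $0<\mu<1$ if and only if

$$m_p\ge\max_{2\le j\le L}\left(1-\frac1j\right)\left(\frac{L+1-j}{Lj}\right)^{1/(j-1)}.$$

The right side is $1/8$ for $L=2$ and $2/9$ for $L=3$.

*Proof.* The condition of Theorem 3 is $m_p\ge\mu-L\mu^j/(L+1-j)$ for all $j\in[L]$. It is vacuous for $j=1$. For $j\ge2$, the right side is largest at the point $\mu_j$ with $\mu_j^{j-1}=(L+1-j)/(Lj)$, where it equals $(1-1/j)\mu_j$. If $m_p$ is below this value, then $m_a=(\mu_j-m_p)/L$ violates the condition. ∎

**Theorem 4.**

(a) If $\mu\le1/4$ and $m_a\le\mu^L$, then $R^{\rm unc}\le(1-\mu)/\mu$ for every $K\ge2L$, using only XOR transmissions.

(b) If $\mu>1/4$ and $m_a\ge\mu^L$, then $\liminf R^{\rm unc}>(1-\mu)/\mu$.

The two parts are proved in Sections IV-D and V-B.

## IV. Achievability Scheme

### A. Motivating Example

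**Example 1.** Let $L=3$ and $m_a=m_p=1/8$, so that $\mu=1/2$. Let $K$ be a multiple of 6. Choose two bases of $\mathbb F_4^2$ whose four vectors are pairwise independent. User $k$ takes the first basis if $k\equiv1,2,3\pmod 6$, and the second otherwise.

Split each file into subfiles $W_{n,\mathbf s}\in\mathbb F_4^2\otimes\mathbb F_4^2\otimes\mathbb F_4^2$, indexed by $\mathbf s\in\{0,1\}^K$. The bit $s_k$ selects a vector $\lambda_k$ from the basis of user $k$. This user is to know the four symbols obtained by contracting $W_{n,\mathbf s}$ with $\lambda_k$ in tensor factor $k \bmod 3$.

Three consecutive users then have one symbol in common, the contraction with all three of their vectors. We store it in the access cache that they share. In the two remaining factors, user $k$ reads the contractions with

$$\lambda_{k-2}\otimes\lambda_{k-1},\qquad\lambda_{k+1}\otimes\lambda_{k-1},\qquad\lambda_{k+1}\otimes\lambda_{k+2}.$$

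Its private cache holds the contraction with $\lambda_{k-2}\otimes\lambda_{k+2}$. These four are independent, because users at distance three use different bases.

For every $\mathbf s$, the server sends $\sum_kW_{d_k,\mathbf s\oplus\mathbf e_k}$, where $\mathbf e_k$ flips bit $k$. User $k$ contracts this sum with its vector $\lambda_k$. It knows the result for every term but its own, and from its own term it obtains the missing half of $W_{d_k,\mathbf s\oplus\mathbf e_k}$. The rate is $1=(1-\mu)/\mu$.

### B. General Scheme

Assume for now that $\mu=t/q$ and $m_a$ are rational, and put $\delta=1-\mu$. We work over the algebraic closure $\mathbb F$ of $\mathbb F_2$. The construction uses finitely many field elements, so it is defined over a finite field.

A *frame* of $\mathcal V=\mathbb F^\ell$ is a decomposition $\mathcal V=\bigoplus_{c\in[q]}H_c$ into subspaces of equal dimension. User $k$ has a frame $(H_{k,c})_c$, and for a $t$-subset $S\subset[q]$ we put

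$$Y_k(S)=\bigoplus_{c\in S}H_{k,c}.$$

Let $S(1),\dots,S(q)$ be the cyclic intervals of length $t$ in $[q]$. Split each file into subfiles $W_{n,\mathbf s,r}\in\mathbb F^\ell$, with $\mathbf s\in[q]^K$ and $r\in[t]$. A vector $f\in\mathcal V$ acts on a subfile by the inner product.

The first lemma shows that the rate does not depend on how the frames are chosen. Its product indexing is in the spirit of the placement delivery arrays of [15]. Changing one subspace while preserving all the others is an idea used for regenerating codes [16].

**Lemma 1.** Suppose that each user $k$ knows $f(W_{n,\mathbf s,r})$ for all $n,\mathbf s,r$ and all $f\in Y_k(S(s_k))$. Then all demands can be served at rate $(q-t)/t$.

*Proof.* Take a Cauchy matrix $\Gamma$ with rows indexed by $[q]\times[q-t]$ and columns by $[q]\times[t]$. All its square submatrices are invertible. For $\mathbf s\in[q]^K$ and $\rho\in[q-t]$, the server sends

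$$X_{\mathbf s,\rho}=\sum_{j\in[K]}\ \sum_{\sigma\in[q],\,r\in[t]}\Gamma_{(s_j,\rho),(\sigma,r)}\,W_{d_j,\mathbf s[j\to\sigma],r},$$

where $\mathbf s[j\to\sigma]$ is $\mathbf s$ with entry $j$ replaced by $\sigma$. The rate is $(q-t)/t$.

Fix a user $k$, the entries of $\mathbf s$ other than $s_k$, a letter $c\in[q]$, and $f\in H_{k,c}$. Apply $f$ to the $t(q-t)$ transmissions with $c\in S(s_k)$. The user knows the terms with $j\ne k$, since their $k$th index is still $s_k$. It also knows its own terms with $c\in S(\sigma)$.

What remains is a system in the $(q-t)t$ unknowns $f(W_{d_k,\mathbf s[k\to\sigma],r})$ with $c\notin S(\sigma)$. Its matrix is a square submatrix of $\Gamma$, so the user can solve it. Since the spaces $H_{k,c}$ span $\mathcal V$, the user recovers its file. ∎

We now choose the frames so that neighbors have large intersections.

**Lemma 2.** For every finite interval of users there are $\ell$, frames of $\mathbb F^\ell$, and numbers $a,b\ge0$ with

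$$a-(1-1/L)\,b\ge\ell\,\varphi_L(\mu)$$

such that the following holds for every choice of $t$-subsets $S_k$. Any $L$ consecutive spaces $Y_k(S_k)$ intersect in dimension at least $a$, and any $L+1$ consecutive ones intersect in dimension at most $b$.

*Proof.* First let $\mu>L/(L+1)$. Take $\ell=q$ and give the users bases of $\mathbb F^q$ such that any $q$ of all the dual basis vectors are independent. Then we may take $a=q-L(q-t)$ and $b=q-(L+1)(q-t)$. This gives $a-(1-1/L)b=t/L\ge\ell\varphi_L(\mu)$.

Now let $\mu\le L/(L+1)$. Put $i=\min\{L,\lfloor1/\delta\rfloor\}$ and $h=L+1-i$. Then $\delta\le1/i\le\min(1,\delta/\mu)$. We can therefore choose nonnegative multiples $D_1,D_2$ of $qt^2i$ with $D=D_1+D_2>0$ and

$$\min(1,\delta/\mu)\,D_1+\delta D_2=D/i.\tag{3}$$

We will obtain $a=\ell\mu^h/i$ and $b=0$.

*Step 1: the frames.* Let $\ell=q^hD$. Divide the standard basis of $\mathcal V$ into *cells* indexed by the words in $[q]^h$. Each cell has $D_1$ vectors of type 1 and $D_2$ vectors of type 2.

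A *transition* is a matrix $P=gQg'$. Here $g$ and $g'$ are invertible and preserve the span of each cell. For each word $\omega\in[q]^{h-1}$, the matrix $Q$ maps the span of the cells $(c,\omega)$, $c\in[q]$, onto the span of the cells $(\omega,c')$, $c'\in[q]$, as follows.

- On the type 1 vectors it is an arbitrary invertible $qD_1\times qD_1$ matrix, which may depend on $\omega$.
- On the type 2 vectors it is a fixed bijection that sends exactly $D_2/q$ vectors from $(c,\omega)$ to $(\omega,c')$, for each pair $c,c'$.

Transitions are thus parametrized by a product of general linear groups, which is an irreducible variety.

Choose transitions $P_k$. For $v\in\mathcal V$, let $v_k=v$ for the first user and $v_{k+1}=P_kv_k$ thereafter. Define $H_{k,c}$ as the set of $v$ for which $v_k$ is supported on cells with first letter $c$.

For $2\le j\le h$, a transition maps the span of the cells with $j$th letter $c$ onto the span of the cells with $(j-1)$th letter $c$. Let $\mathcal V_k$ be the span of the cells in $S_k\times\dots\times S_{k+h-1}$. It follows that, for $r\ge0$,

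$$\bigcap_{u=k}^{k+h-1+r}Y_u(S_u)=\{v:\ v_u\in\mathcal V_u\text{ for all }u\in[k,k+r]\}.\tag{4}$$

*Step 2: $L$ consecutive users.* Put $a=t^hD/i=\ell\mu^h/i$, so that $\dim\mathcal V_k=ia$. By (3), the map $\mathcal V_u\to\mathcal V/\mathcal V_{u+1}$ induced by $P_u$ has rank at most

$$t^{h-1}\big(\min(t,q-t)D_1+t(q-t)D_2/q\big)=a.$$

For $r=i-1$, the space (4) therefore has dimension at least $ia-(i-1)a=a$. This holds for all transitions.

*Step 3: $L+1$ consecutive users.* Fix $k$ and the sets $S_u$. The vanishing of (4) for $r=i$ is a Zariski-open condition on the transitions. We show that it is satisfied by suitable permutation matrices.

Color the vectors of each cell with colors $1,\dots,i$, using each color $D/i$ times. For each $u\in[k,k+i-1]$ and each $\omega$, let $Q$ act on the type 1 vectors as a bijection that sends exactly $D_1(2t-q)^+/t^2$ vectors from $(c,\omega)$ to $(\omega,c')$, for each $c\in S_u$ and $c'\in S_{u+h}$. This is possible: the remaining $\min(t,q-t)D_1$ vectors with $c\in S_u$ fit in the cells with $c'\notin S_{u+h}$.

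Counting both types and using (3), each such pair of cells is joined by

$$\frac{D_1(2t-q)^+}{t^2}+\frac{D_2}q=\frac{(i-1)D}{it}$$

vectors. Label these with $2,\dots,i$, using each label $D/(it)$ times. Each cell of $\mathcal V_u$ now sends $D/i$ vectors of each label into $\mathcal V_{u+1}$, and its other $D/i$ vectors leave $\mathcal V_{u+1}$. Each cell of $\mathcal V_{u+1}$ receives $D/i$ vectors of each label.

Choose $g'$ to permute each cell of $\mathcal V_u$ so that color $j\ge2$ goes to the vectors with label $j$, and color 1 goes to those that leave. Choose $g$ to send the arriving vectors with label $j$ to color $j-1$. Then $P_u$ sends each basis vector of $\mathcal V_u$ of color 1 out of $\mathcal V_{u+1}$, and lowers the color of every other one by one. No basis vector survives $i$ transitions. Since all the maps are permutations, (4) is zero for $r=i$.

There are finitely many choices of $k$ and of the sets $S_u$. Finitely many nonempty open subsets of an irreducible variety have a common point, so one choice of transitions works for all of them. ∎

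*Placement phase.* Apply Lemma 2 to the interval $[2-L,K+L-1]$. Taking direct sums of copies, we may assume that $m=m_a\ell$ is an integer. Since $m_a\le\varphi_L(\mu)$, we have $m\le a-(1-1/L)b$.

Fix $\mathbf s$. Write $Y_k=Y_k(S(s_k))$, choosing $s_k$ arbitrarily for $k\notin[K]$. For $j\in[K+L-1]$, put

$$I_j=Y_{j-L+1}\cap\dots\cap Y_j.$$

**Lemma 3.** There are $m$-dimensional subspaces $C_j\subseteq I_j$ such that $C_k,\dots,C_{k+L-1}$ are independent for each $k\in[K]$.

*Proof.* Let $j_1<\dots<j_r$ lie in $[k,k+L-1]$. The spaces $I_{j_2},\dots,I_{j_r}$ are contained in $Y_{j_1+1}$, and $\dim(I_{j_1}\cap Y_{j_1+1})\le b$. By induction on $r$,

$$\dim(I_{j_1}+\dots+I_{j_r})\ge ra-(r-1)b\ge rm.$$

Rado's theorem [17] states that one can select jointly independent vectors, one from each of a family of subspaces, if every $r$ of the subspaces span at least $r$ dimensions. Apply it with each $I_j$ repeated $m$ times. This gives the required choice for one $k$. Independence is an open condition on $\prod_jI_j^m$, so a generic choice works for all $k$. ∎

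Access cache $j$ stores the values of a basis of $C_j$ on $W_{n,\mathbf s,r}$, for all $n,\mathbf s,r$. The private cache of user $k$ stores the values of a basis of a complement of $C_k\oplus\dots\oplus C_{k+L-1}$ in $Y_k$. This complement has dimension $\mu\ell-Lm=m_p\ell$.

*Delivery phase.* Every user has the knowledge required by Lemma 1, so the rate is $(1-\mu)/\mu$.

### C. Memory Sharing to Close the Ring

The construction uses $K+L-1$ access caches on a line. On the ring, cache $j\in[L-1]$ stores the contents of both line caches $j$ and $j+K$. Split each file into $K$ equal parts and use a different rotation of the scheme for each part. Every access cache then holds $(1+(L-1)/K)M_a$ files. Rational pairs $(\mu,m_a)$ are dense in the region $m_a\le\varphi_L(\mu)$, so the first claim of Theorem 2 follows.

For (2), let $\theta=2(L-1)/K$ and use this scheme on a fraction $1-\theta$ of each file. On the rest, use the MAN scheme, with user $k$ treating a share $\theta M_a/2$ of access cache $k$ and a share $\theta M_p$ of its private cache as its dedicated cache. The access memory used is

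$$\big((1-\theta)(1+\theta/2)+\theta/2\big)M_a\le M_a.$$

The MAN part adds at most $\theta/(m_a/2+m_p)\le4L^2/(K\mu)$ to the rate. This proves Theorem 2. ∎

### D. Uncoded Placement for $\mu\le1/4$

We prove Theorem 4(a). The placement is built from a standard one-dependent hard-core process (see [18], [19]).

Choose $p$ with $p(1-p)=\mu$. Split each file into subfiles $W_{n,\xi}$, for $\xi\in\{0,1\}^{\mathbb Z_K}$, of relative size $\pi(\xi)=\prod_kp^{\xi_k}(1-p)^{1-\xi_k}$. Rounding errors vanish as $B\to\infty$. The subfile $W_{n,\xi}$ is to be known to the users in

$$\mathcal T(\xi)=\{k:(\xi_k,\xi_{k+L})=(1,0)\}.$$

Since $K\ge2L$, any $L$ consecutive users all belong to $\mathcal T(\xi)$ with $\pi$-probability $\mu^L$. No $L+1$ consecutive users ever do.

Access cache $j$ stores a fraction $m_a/\mu^L$ of each subfile with $[j-L+1,j]\subseteq\mathcal T(\xi)$. The $L$ access caches of a user are disjoint, so the rest of what the user must know has size $M_p$. This goes into its private cache.

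For $k\in\mathcal T(\xi)$, concatenate the three subfiles of $W_{d_k}$ whose indices differ from $\xi$ only in positions $k$ and $k+L$. The result has size $\pi(\xi)(1-\mu)/\mu$. For each $\xi$, the server sends the XOR of these concatenations over $k\in\mathcal T(\xi)$.

Distinct users in $\mathcal T(\xi)$ depend on disjoint pairs of positions, so each of them knows the terms of the others. Every missing subfile of every user occurs once. The rate is at most $(1-\mu)/\mu$. ∎

## V. Converse and Optimality

### A. Proof of Theorem 1

Let $V$ be the $NB$-dimensional space of linear functions of the library, and let $V_n\subseteq V$ consist of the functions of file $n$. Let $Z_u$ be the span of everything in the caches of user $u$, and let $X_{\mathbf d}$ be the span of the broadcast. Enlarge each $X_{\mathbf d}$ to dimension exactly $RB$. Decodability means that $V_{d_u}\subseteq Z_u+X_{\mathbf d}$.

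Let $\mathbf d$ be uniform on $[N]^K$. For a subspace $E\subseteq V$ that may depend on $\mathbf d$, define

$$e(E)=\frac{\mathbb E\dim E}{NB},\qquad s(E)=e(E)+\frac{\mathbb E\dim(E\cap X_{\mathbf d})}B.$$

Both functions are monotone. With respect to sums and intersections, $e$ is modular and $s$ is supermodular. Also $e(V)=1$ and $s(V)=1/\nu$.

Put $\widetilde Z_u=Z_u+V_{d_u}$. Then $e(\widetilde Z_u)\le e(Z_u)+1/N\le\mu+1/N$.

**Lemma 4.** If $E$ does not depend on $d_u$, then

$$s(\widetilde Z_u)-s(\widetilde Z_u\cap E)\ge1-e(E).\tag{5}$$

*Proof.* By decodability, $\widetilde Z_u=Z_u+(\widetilde Z_u\cap X_{\mathbf d})$. Hence

$$\dim(\widetilde Z_u\cap X_{\mathbf d})-\dim(\widetilde Z_u\cap X_{\mathbf d}\cap E)\ge\dim\frac{V_{d_u}+Z_u+E}{Z_u+E}.$$

The spaces $V_n$ span $V$, so the average of the right side over $d_u$ is at least $\operatorname{codim}(Z_u+E)/N$. The expectation of the left side, divided by $B$, is therefore at least

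$$1-e(\widetilde Z_u+E)=1-e(E)-e(\widetilde Z_u)+e(\widetilde Z_u\cap E).$$

This is (5). ∎

The next lemma is the core of the converse. The chain of maximizers in its proof is a Harder–Narasimhan filtration [20] of the family of broadcasts.

**Lemma 5.** Let $w\in[K]$ and $J=\lfloor K/w\rfloor$, and put $\Delta_w=\mu-\nu+1/N+3/\sqrt J$. Then $\Delta_w\ge0$. With $\zeta=\Delta_w+\sqrt{\Delta_w/\nu}$, there is a window of $w$ consecutive users in which every user $u$ satisfies the following.

(a) $e(Z_u)\ge\mu-\zeta$ and $e(\widetilde Z_u)\le\nu+\zeta$.

(b) Let $E$ be an expression in sums and intersections with $r$ terms, each of the form $\widetilde Z_v$ with $v\ne u$ in the window. Then

$$e(E\cap\widetilde Z_u)\le\nu\,e(E)+(r+1)\zeta.$$

*Proof.* Call $E$ *$k$-adapted* if it depends only on $d_1,\dots,d_k$. For $p\in[0,1]$, let

$$g_p(E)=p\,s(E)-e(E),\qquad G_k(p)=\max_{E\ k\text{-adapted}}g_p(E).$$

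The function $g_p$ is supermodular. The quantity $G_k(p)$ is nonnegative and nondecreasing in $k$. It lies between $g_p(V)=pR-(1-p)$ and $pR$, so $G_K(p)-G_0(p)\le1$.

*Step 1: choosing the window.* Let $T=\lceil\sqrt J\rceil$, and write $\eta(p)=G_{k+w}(p)-G_k(p)$. By averaging over $k\in\{0,w,\dots,(J-1)w\}$, we can fix $k$ such that

$$\eta(\nu)+\sum_{l=1}^{T-1}\eta(l/T)\le\frac TJ\le\frac2{\sqrt J}.\tag{6}$$

The window is $[k+1,k+w]$.

*Step 2: a chain of subspaces.* By supermodularity, the $k$-adapted maximizers of $g_p$ are closed under sums. Let $E_p$ be the largest one. Then $E_0=0$ and $E_1=V$. For $p<p'$,

$$g_{p'}(E_p+E_{p'})-g_{p'}(E_{p'})\ge g_{p'}(E_p)-g_{p'}(E_p\cap E_{p'})\ge g_p(E_p)-g_p(E_p\cap E_{p'})\ge0,$$

where the middle inequality uses the monotonicity of $s$. Hence $E_p\subseteq E_{p'}$.

Let $A_l=\widetilde Z_{k+1}\cap E_{l/T}$. The subspace $E_{l/T}+A_{l+1}$ is $(k+1)$-adapted, and $E_{l/T}\cap A_{l+1}=A_l$. Supermodularity gives

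$$g_{l/T}(A_{l+1})-g_{l/T}(A_l)\le\eta(l/T),\qquad 0\le l<T,$$

with $\eta(0)=0$. Summing by parts and using (6),

$$\frac1T\sum_{l=1}^{T-1}\big(s(A_T)-s(A_l)\big)\le e(\widetilde Z_{k+1})+\frac2{\sqrt J}.$$

By (5), the $l$th term on the left is at least $1-e(E_{l/T})$. Since $e(E_p)$ is nondecreasing in $p$, and $1/T\le1/\sqrt J$,

$$\int_0^1\big(1-e(E_p)\big)\,dp\le\mu+\frac1N+\frac3{\sqrt J}=\nu+\Delta_w.\tag{7}$$

*Step 3: $\gamma=G_k(\nu)$ is small.* On $(0,1]$, the function $H(p)=G_k(p)/p$ is the maximum of finitely many functions $s(E)-e(E)/p$. Hence $H'(p)=e(E_p)/p^2$ at all but finitely many points. Also $H\ge0$ and $H(1)=R=\int_\nu^1p^{-2}dp$. Integrating on either side of $\nu$ gives

$$\frac\gamma\nu\ge\int_0^\nu\frac{e(E_p)}{p^2}\,dp,\qquad\frac\gamma\nu=\int_\nu^1\frac{1-e(E_p)}{p^2}\,dp.$$

The first relation implies $\int_0^\nu e(E_p)\,dp\le\nu\gamma$.

Let $\beta=\int_\nu^1(1-e(E_p))\,dp$. Since $0\le1-e(E_p)\le1$ and $p^{-2}$ is decreasing, the second relation gives

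$$\frac\gamma\nu\le\int_\nu^{\nu+\beta}\frac{dp}{p^2}=\frac{\beta}{\nu(\nu+\beta)}.$$

Thus $\beta\ge\gamma(\nu+\beta)\ge\nu\gamma+\nu\gamma^2$. The left side of (7) is therefore at least $\nu-\nu\gamma+\beta\ge\nu+\nu\gamma^2$. It follows that $\Delta_w\ge\nu\gamma^2\ge0$.

Let $\gamma'=G_{k+w}(\nu)$. By (6), $0\le\gamma'\le\gamma+2/\sqrt J$, and so

$$\mu+1/N-\nu+\gamma'\le\zeta.\tag{8}$$

*Step 4: intersections.* For $(k+w)$-adapted $E$, let $\Phi(E)=\gamma'-g_\nu(E)$. This function is nonnegative and submodular. Hence both $\Phi(E\cap F)$ and $\Phi(E+F)$ are at most $\Phi(E)+\Phi(F)$.

Taking $E=0$ in (5) gives $s(\widetilde Z_u)\ge1$. For $u$ in the window, (8) then yields

$$0\le\Phi(\widetilde Z_u)\le\gamma'+e(\widetilde Z_u)-\nu\le\gamma'+e(Z_u)+1/N-\nu\le\zeta.$$

Together with (8), this chain proves (a). It also shows that $\Phi(E)\le r\zeta$ for $E$ as in (b).

Such an $E$ does not depend on $d_u$. Multiply (5) by $\nu$ and substitute $\nu s=\gamma'+e-\Phi$. We obtain

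$$e(E\cap\widetilde Z_u)\le\nu e(E)+\big(e(\widetilde Z_u)-\nu\big)+\Phi(E\cap\widetilde Z_u)-\Phi(\widetilde Z_u)\le\nu e(E)+\zeta+\Phi(E).$$

This proves (b). ∎

To prove Theorem 1, take $w=L$ and $j=L+1-i$. By (a) and repeated use of (b),

$$e(\widetilde Z_{k+1}\cap\dots\cap\widetilde Z_{k+j})\le\nu^j+(1+2+\dots+j)\zeta.$$

These $j$ users share the $i$ access caches $k+j,\dots,k+L$. The other caches of user $k+1$ contribute at most $\mu-im_a$ to $e(Z_{k+1})$. By (a), the shared caches therefore span a space with $e\ge im_a-\zeta$. This space lies in the intersection above. Since $1+L(L+1)/2\le L^2$ for $L\ge2$, inequality (1) follows. ∎

### B. Proof of Theorem 4(b)

Suppose the claim fails. Then there are schemes with uncoded placement, with $K\to\infty$ and $N\ge K$, whose memory fractions tend to $(m_a,m_p)$ and whose rates have limit at most $(1-\mu)/\mu$. Fix a large $w$. Lemma 5 gives $\nu\to\mu$ and $\zeta\to0$. Number the users of its window $1,\dots,w$.

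All the spaces $\widetilde Z_u$ are spanned by library symbols. Draw a demand vector and a library symbol uniformly at random, and let $\mathcal T\subseteq[w]$ be the set of users $u$ for which the symbol lies in $\widetilde Z_u$. Pass to a subsequence along which the law of $\mathcal T$ converges, and let $\Pr$ denote the limit law.

Every nontrivial increasing event corresponds to an expression in sums and intersections whose length is bounded in terms of $w$. Hence Lemma 5 gives $\Pr(u\in\mathcal T)=\mu$ and

$$\Pr(\mathcal E,\ u\in\mathcal T)\le\mu\Pr(\mathcal E)\tag{9}$$

for each increasing event $\mathcal E$ that does not involve $u$.

By Lemma 5(a), the caches of each user in the window are asymptotically full and disjoint. Any $L$ consecutive users share an access cache, so they all lie in $\mathcal T$ with probability at least $m_a\ge\mu^L$. By (9), this probability is at most $\mu^L$. Thus $m_a=\mu^L$, and this event asymptotically coincides with the symbol being in their shared cache. Adjacent access caches are asymptotically disjoint, so

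$$\Pr([u,u+L]\subseteq\mathcal T)=0.\tag{10}$$

Call an increasing event *tight for $u$* if (9) holds with equality. The slack in (9) is a nonnegative modular function of $\mathcal E$, so tight events are closed under intersection.

If $0<|u-v|<L$, then $u$ and $v$ lie in an interval of $L$ users, and (9) gives

$$\mu^L\le\mu^{L-2}\Pr(u,v\in\mathcal T)\le\mu^L.$$

Hence $\{v\in\mathcal T\}$ is tight for $u$. We may therefore remove the interior users of (10) one at a time, each contributing exactly a factor $\mu$. This shows that $\Pr(u,u+L\in\mathcal T)=0$.

We finish with Shearer's recursion for a path [18]. Let $\alpha_n$ be the probability that none of the users $1,1+L,\dots,1+(n-1)L$ lies in $\mathcal T$, with $\alpha_0=1$. If user $1+nL$ lies in $\mathcal T$, its predecessor in this list does not. Applying (9) to the event that one of the first $n-1$ users lies in $\mathcal T$ gives

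$$\alpha_{n+1}\le\alpha_n-\mu\,\alpha_{n-1}.$$

A first zero of this sequence would be followed by a negative term. So all terms, except possibly the last, are positive. Their ratios $r_n=\alpha_n/\alpha_{n-1}\in(0,1]$ satisfy

$$r_{n+1}\le1-\mu/r_n\le r_n-(2\sqrt\mu-1).$$

For $\mu>1/4$, this is impossible once $w$ is large enough. ∎

## VI. Numerical Comparison

For $K=N=24$, $L=3$ and $M_a=M_p=3$, the rate formula of [14, Theorem 2] gives $143/35\approx4.09$. Example 1 has rate $1$, and the MAN rate for the dedicated network is $12/13$.

A stronger baseline serves a fraction $\alpha$ of each file from the access caches by the scheme of [11], and the rest from the private caches by the MAN scheme. With $t$ equal to $K$ times the normalized access memory, the rate of [11] is $(K-tL)(K-tL+t)/(K(t+1))$. For $m_a,m_p>0$, the baseline therefore tends to

$$R_{\rm sep}=\min_{Lm_a\le\alpha\le1-m_p}\left[\frac{(\alpha-Lm_a)(\alpha-(L-1)m_a)}{m_a}+\frac{(1-\alpha)(1-\alpha-m_p)}{m_p}\right].$$

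This always exceeds $(1-\mu)/\mu$. Indeed, the first term is larger than the dedicated rate $\alpha(\alpha-Lm_a)/(Lm_a)$ unless $\alpha=Lm_a$, and $x\mapsto(1-x)/x$ is strictly convex. Theorem 2 therefore improves the baseline, for large $K$, at every point of the free region with $m_a,m_p>0$.

The table lists limiting rates at three points on the boundary of that region.

| $L$ | $m_a$ | $m_p$ | $\mu$ | Cut-set bound [14] | $R_{\rm sep}$ | Optimal linear rate (Theorem 3) |
|---|---|---|---|---|---|---|
| 2 | 1/16 | 1/8 | 1/4 | 9/8 | 15/4 | **3** |
| 3 | 1/8 | 1/8 | 1/2 | 1/2 | 3/2 | **1** |
| 3 | 9/50 | 3/50 | 3/5 | 2/5 | 16/15 | **2/3** |

Uncoded placement attains the first rate. By Theorem 4(b), no uncoded placement with linear delivery attains the second.

## VII. Conclusions and Directions for Future Works

For linear schemes and many users, we determined exactly how much of a user's memory in the CW-MAP network can be shared at no cost in rate. The only obstruction is that $j$ neighboring users may have at most a fraction $\mu^j$ of the library in common. The following questions remain open.

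1. Outside the free region, Theorem 1 gives a positive penalty, but we do not know the exact rate.
2. Our converse uses linearity. We do not know whether nonlinear schemes can enlarge the free region.
3. Our schemes have subpacketization exponential in $K$. It would be useful to know how far this can be reduced near the threshold.
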